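# Randomized Orderless-Local Approximation Schemes with Optimal Radius $O(\epsilon^{-1}\log\log n)$

Claude

*Autonomous unpublished manuscript*

## Abstract

An orderless-local algorithm visits the nodes of a graph in an arbitrary order and fixes the variable of each node after inspecting its surroundings. Kawarabayashi and Schwartzman studied such algorithms with radius one, where they achieve ratio $1/2$ for Max-Cut and Max-DiCut and $3/4$ for Max 2-SAT. With radius $O(\epsilon^{-1}\log n)$, ball carving achieves $1-\epsilon$. We determine the radius at which the transition occurs.

We show that radius $O(\epsilon^{-1}\log\log n)$ suffices for an expected $(1-\epsilon)$-approximation of every utility function that is a sum of nonnegative terms, each depending on one neighborhood. This covers weighted Max $k$-Cut, Max-DiCut, Max 2-SAT, max-agree correlation clustering and maximum independent set, for arbitrary degrees and nonnegative weights. The same radius gives an expected $(1+\epsilon)$-approximation for weighted minimum dominating set. We work in the SLOCAL model with private coins: states and local computation are unbounded, a bound $n$ on the number of nodes is known, and the order is fixed before the coins are drawn.

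For Max-Cut and $n^{-1/2}\le\epsilon\le 1/4$, our radius is optimal in both parameters, while deterministic algorithms need radius $\Theta(\epsilon^{-1}\log n)$. With radius $o(\log\log n)$, none of the three radius-one ratios above can be improved by a constant.

## 1 Introduction

Many distributed algorithms begin as sequential algorithms that make one local decision per node and work in any order. Kawarabayashi and Schwartzman [12] called these algorithms *orderless-local*. They showed that the class contains the method of conditional expectations and the double greedy algorithm for local utility functions, and they derived fast distributed approximations from it. Their algorithms read the immediate neighborhood of a node and use private coins. The guarantee holds in expectation for every fixed order.

If a node may read its radius-$r$ neighborhood and store arbitrary information, we obtain the randomized version of the SLOCAL model of Ghaffari, Kuhn and Maus [11]. In that model, ball carving gives approximation schemes with radius $O(\epsilon^{-1}\log n)$. This leaves a basic question: how far must an orderless-local algorithm look in order to beat the greedy ratios, and how far in order to be nearly optimal?

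A logarithmic radius looks unavoidable. To cut almost all edges of a bipartite expander, almost all nodes must agree on which side is which. We prove that this intuition is correct for deterministic algorithms. For randomized algorithms it is wrong by an exponential factor, and the answer to both questions is $\Theta(\log\log n)$. Table 1 lists the results.

| Problem | Approx. | Our radius | Prev. radius | Notes |
|---|---|---|---|---|
| Any nonnegative local sum\* | $1-\epsilon$ | $O(\epsilon^{-1}\log\log n)$ | $O(\epsilon^{-1}\log n)$† | rand. |
| Weighted dominating set | $1+\epsilon$ | $O(\epsilon^{-1}\log\log n)$ | $O(\epsilon^{-1}\log n)$† | rand. |
| Max-Cut‡ | $1-\epsilon$ | $\Omega(\epsilon^{-1}\log\log n)$ | – | rand. |
| Max-Cut‡ | $1-\epsilon$ | $\Omega(\epsilon^{-1}\log n)$ | – | det. |
| Max-Cut, Max-DiCut | $1/2+\gamma$ | $\Omega(\log\log n)$ / $\Omega(\log n)$ | – | rand. / det. |
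| Max 2-SAT | $3/4+\gamma$ | $\Omega(\log\log n)$ / $\Omega(\log n)$ | – | rand. / det. |

**Table 1.** Results for orderless-local algorithms with unbounded states. Randomized ratios are in expectation, and $\gamma>0$ is any constant. (\*) Includes weighted Max $k$-Cut, Max-DiCut, Max 2-SAT, max-agree correlation clustering and maximum independent set. (†) Deterministic ball carving [11], for the unweighted problems. (‡) For $n^{-1/2}\le\epsilon\le1/4$.

### 1.1 Tools and results

Our main tool is a way to divide the graph into clusters, each with a *leader*. The leader knows its whole cluster, every node of the cluster knows what the leader knows, and any given neighborhood is split with probability $O(\epsilon)$. On an expander such clusters are necessarily huge, so no node sees its cluster directly. Instead, each node copies the states it reads into its own state. Information then travels far, although the adversary decides in which directions.

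We run this copying process twice. The first pass informs potential leaders about nodes, and the second informs nodes about potential leaders. The resulting sets have useful structure under every order. Of two nearby nodes, one is handled first and the other inherits all of its knowledge. Hence, in each pass, the sets belonging to nearby nodes are nested.

Adjacent nodes must now choose the same leader, although one of them may have polynomially more options than the other. We use the two nested families to assign *scores* to candidate leaders. A score changes by at most one along an edge. Under a suitable measure, the candidates with the maximum possible score have mass at least $1$, and the candidates with positive score have mass $O(\log^3 n)$. Choosing with weights exponential in the score therefore requires a score range of only $O(\epsilon^{-1}\log\log n)$. This range determines the radius.

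A leader does not know which nodes will choose it, so it solves the problem optimally on everything it knows. An exchange argument shows that this solution is good on any cluster, up to the contribution of the boundary. We bound that contribution by comparison with a second clustering, which is used only in the analysis. This gives a multiplicative guarantee with no dependence on degrees or weights (Theorems 7 and 8).

The randomized lower bound combines two standard arguments: indistinguishability in graphs of high girth, and the shortness of dependency chains in a random order. The deterministic lower bound is different. We transform an execution on a bipartite expander into its mirror image, changing few outputs at each step. Some intermediate execution is almost uncorrelated with the bipartition, and it cuts only about half of the edges (Theorems 11 and 12).

Our algorithms use large states and, like ball carving, solve NP-hard problems locally. They do not give faster distributed algorithms. We do not know whether the same radius is possible with states of $O(\log n)$ bits.

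### 1.2 Previous research

**Radius one:** The algorithms adapted in [12] include the $1/2$-approximation of Buchbinder et al. [4], which applies to Max-DiCut, and the $3/4$-approximation for Max-SAT of Poloczek et al. [18]. Censor-Hillel, Levy and Shachnai [7] had earlier adapted greedy cut algorithms to the distributed setting.

**The SLOCAL model:** Ghaffari, Kuhn and Maus [11] introduced the model and gave approximation schemes of radius $O(\epsilon^{-1}\log n)$ for independent set and dominating set. To our knowledge, no approximation scheme of sublogarithmic radius was known on general graphs for these problems or for Max-Cut. Doubly logarithmic radii, and an exponential benefit from randomness, are known for the locally checkable problem of sinkless orientation [10, 1].

**Distributed lower bounds:** Bamas and Esperet [2] showed that deterministic constant-factor approximation of Max-Cut needs $\Omega(\log^* n)$ rounds. Chang and Li [8] showed that a $(1-\epsilon)$-approximation needs $\Omega(\epsilon^{-1}\log n)$ rounds in the LOCAL model, even with randomness. Our upper bound therefore separates sequential from distributed locality exponentially for this problem. Our lower bounds use Ramanujan graphs and edge subdivision, as theirs do.

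**Techniques:** Simulating several passes in one is due to [11], and our clocks are logical clocks in the sense of Lamport [13]. Exponential weights on Lipschitz scores appear in the exponential mechanism [15] and in low-diameter clustering [16]. Our use of dyadic intervals is inspired by work on privately choosing an interior point [3, 6]. We round with exponential clocks [5]. The chain estimate in Section 4.1 is that of Nguyen and Onak [17], and Section 4.2 adapts the valency argument of Fischer, Lynch and Paterson [9].

## 2 Preliminaries

**Notation:** The graph $G=(V,E)$ has at most $n$ nodes, where $n\ge4$ is known to the algorithm. Nodes have distinct identifiers in $\{1,\dots,n^2\}$. We write $d(u,v)$ for the distance, $B(v,r)$ for the ball of radius $r$, and $N[v]=B(v,1)$. The *input* of a node consists of its identifier, the identifiers of its neighbors, and its part of the problem instance.

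**Orderless-local algorithms of radius $r$:** The nodes are visited once each, in some order $\pi$. When $v$ is visited, it reads the inputs of the nodes in $B(v,r)$ and the states of those among them that were already visited. It then draws private coins and writes its state, which includes its output and is never changed. States and local computation are unbounded, and we allow real-valued coins. An approximation guarantee must hold for every instance, every assignment of identifiers and every fixed $\pi$, in expectation over the coins.

**Nonnegative local sums:** Each node $v$ has a variable $X_v$ in a known finite set $A$. A utility function is a *nonnegative local sum* if
$$f(X)=\sum_{v\in V}f_v(X),$$
where $f_v\ge0$ depends only on the variables in $N[v]$ and is part of the input of $v$.

Max $k$-Cut, Max-DiCut and Max 2-SAT have this form: give each edge or clause to one of its nodes. So does max-agree correlation clustering, with $A=\{1,\dots,n\}$. For maximum weight independent set, take $A=\{0,1\}$ and $f_v=w(v)X_v\prod_{u\in N[v]\setminus\{v\}}(1-X_u)$. The nodes with $f_v>0$ form an independent set of weight $f(X)$.

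**Dyadic intervals:** Let $L=\lfloor\log_2n\rfloor+1$. All intervals are intervals of integers. The *dyadic intervals* are the root $\{0,\dots,2^L-1\}$ and the intervals obtained from it by repeated halving. If $J$ is not the root, $\hat J$ denotes the interval of which it is a half.

**Exponential races:** Let $\mathcal C$ be a finite set, and let $(E_c)_{c\in\mathcal C}$ be independent exponential variables of rate one. A node $u$ with weights $p_u:\mathcal C\to\mathbb R_{\ge0}$ *chooses* the element $c$ that minimizes $E_c/p_u(c)$, where division by zero gives $\infty$. All nodes use the same variables $E_c$. We need the following standard estimate.

**Lemma 1.** *Let $Q$ be a set of nodes. Put $p^+(c)=\max_{u\in Q}p_u(c)$, $p^-(c)=\min_{u\in Q}p_u(c)$ and $Z^\pm=\sum_cp^\pm(c)$, and assume $Z^->0$. Then*
$$\Pr[\text{all of }Q\text{ chooses }c]\ge\frac{p^-(c)}{Z^+},\qquad \Pr[\text{some node of }Q\text{ chooses }c]\le\frac{p^+(c)}{Z^-}.$$

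*Proof.* All of $Q$ chooses $c$ whenever $E_c/p^-(c)<E_{c'}/p^+(c')$ for every $c'\ne c$. This event has probability $p^-(c)/\big(p^-(c)+\sum_{c'\ne c}p^+(c')\big)\ge p^-(c)/Z^+$.

If some node of $Q$ chooses $c$, then almost surely $E_c/p^+(c)<E_{c'}/p^-(c')$ for every $c'\ne c$. This event has probability $p^+(c)/\big(p^+(c)+\sum_{c'\ne c}p^-(c')\big)\le p^+(c)/Z^-$. ∎

## 3 Orderless-local approximation schemes

Fix $\delta\in(0,1]$ and set
$$M=8L^3,\qquad \beta=\frac\delta4,\qquad \lambda=\tfrac12\ln(1+\beta),\qquad s=4+\left\lceil\frac{\ln(M^2+1)}{\lambda}\right\rceil,\qquad \rho=6s.$$
Thus $\rho=O(\delta^{-1}\log\log n)$.

A *candidate* is a triple $c=(J,y,x)$, where $J$ is a dyadic interval other than the root, $y\in\{0,\dots,L-1\}$, and $x\in V$. We call $x$ its *leader*. The *mass* of $c$ is $\mu(c)=2^{-y}$, and the mass of a set of candidates is the sum of their masses. Every node $u$ will choose a candidate $\ell(u)$.

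### 3.1 Spreading information

Algorithm 1 creates two *records* for every node. A record is created by the first visited node that needs it, and it is stored in the state of that node.

> **Algorithm 1: visit($v$)**
>
> 1. For each $a\in B(v,2\rho)$ that has no first record, in order of identifiers, set
> $$P(a)=\{a\}\cup\bigcup\{P(b): b\in B(a,\rho)\text{ already has a first record}\},$$
> $$D(a)=\bigcup_{b\in P(a)}B(b,\rho).$$
> The first record of $a$ holds $P(a)$, the inputs of all nodes in $D(a)$, and a fresh exponential variable $E_c$ for every candidate $c$ with leader $a$.
> 2. For each $z\in B(v,\rho)$ that has no second record, in order of identifiers, set
> $$K(z)=B(z,\rho)\cup\bigcup\{K(z'): z'\in B(z,\rho)\text{ already has a second record}\}.$$
> The second record of $z$ holds $K(z)$ and copies of the first records of all nodes in $K(z)$.
> 3. Compute $\ell(u)$ for all $u\in N[v]$ (Section 3.3), and then the output of $v$ (Section 3.4).

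Radius $5\rho$ suffices for the first two steps. They use only inputs and records of nodes in $B(v,3\rho)$, and every record is stored within distance $2\rho$ of the node it belongs to. The inputs of $D(a)\setminus B(a,\rho)$ and the first records of $K(z)\setminus B(z,\rho)$ are copied from the records being merged. After Step 2, the node $v$ has all second records of $B(v,\rho)$, and Step 3 will need no other records.

Records never change, so we may analyze the sets $P$, $D$ and $K$ as they stand at the end of the execution. They depend on the instance, the identifiers and the order, but not on the coins.

Define the *clock* of a node $a$ by $t(a)=|P(a)|\in\{1,\dots,n\}$, and let
$$Y(a,z)=\{x\in K(z): a\in P(x)\}.$$
These are the nodes that heard of $a$ in the first pass, and that $z$ heard of in the second pass.

**Lemma 2.**

1. *If $d(a,z)\le\rho$, then $a\in Y(a,z)$.*
2. *If $d(a,b)\le\rho$ and $t(a)\le t(b)$, then $Y(b,z)\subseteq Y(a,z)$ for every $z$.*
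3. *If $d(z,z')\le\rho$, then one of $K(z)$ and $K(z')$ contains the other.*

*Proof.* Parts 1 and 3 follow directly from Algorithm 1.

For part 2, assume $a\ne b$. Whichever of the two nodes receives its first record later inherits the set $P$ of the other and adds itself, so it has a strictly larger clock. Hence $b$ is the later one, and $a\in P(b)$. By induction on the order in which records are created, $b\in P(x)$ implies $P(b)\subseteq P(x)$. Therefore $b\in P(x)$ implies $a\in P(x)$. ∎

### 3.2 Scoring the candidates

For nodes $a,z$ at distance at most $\rho$, let
$$\operatorname{lev}(a,z)=\lfloor\log_2|Y(a,z)|\rfloor\in\{0,\dots,L-1\}.$$
This is well defined by Lemma 2(1).

A *witness* is a triple $(a,b,z)$ of nodes, not necessarily distinct, at pairwise distance at most $\rho$, such that
$$t(a)\le t(b)\qquad\text{and}\qquad\operatorname{lev}(a,z)=\operatorname{lev}(b,z).$$
Its *level* is this common value, its *span* is the interval $\{t(a),\dots,t(b)\}$, and its *members* are the nodes of $Y(b,z)$. Its *distance* from a node $v$ is $\max\{d(v,a),d(v,b),d(v,z)\}$. Informally, a witness certifies that $|Y(\cdot,z)|$ changes by less than a factor of two across its span. The set of witnesses is defined without reference to $v$.

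We define two distances, where the minimum of an empty set is $\infty$.

- For an integer $\theta$, let $h_v(\theta)$ be the least distance from $v$ of a witness whose span contains $\theta$.
- For a candidate $c=(J,y,x)$, let $g_v(c)$ be the least distance from $v$ of a witness of level $y$ whose span contains $\min J$ and which has $x$ as a member.

The *score* of $c=(J,y,x)$ at $v$ is
$$\psi_v(c)=\max\Big\{0,\ \min\Big\{\,s-\min_{\theta\in\hat J}h_v(\theta),\ \ \max_{\theta\in\hat J}h_v(\theta)-s,\ \ 3s-g_v(c)\Big\}\Big\}.$$
It is an integer between $0$ and $s$. The first two terms ask that nearby spans meet $\hat J$ without covering it, which will leave few possibilities for $J$. The third asks for a nearby witness that supports $x$.

**Lemma 3.**

1. *If $u$ and $v$ are adjacent, then $|\psi_u(c)-\psi_v(c)|\le1$ for every $c$.*
2. *The function $\psi_v$ can be computed from the ball $B(v,3s)$ and the second records of its nodes.*
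3. *If $c$ has leader $x$ and $\psi_v(c)>0$, then these records contain the first record of $x$, and $B(v,2)\subseteq D(x)$.*

*Proof.* The distances of a fixed witness from $u$ and from $v$ differ by at most one, or are both infinite. This property is preserved by minima, maxima, negation and addition of constants, which gives part 1.

The score is unchanged if we replace $h_v$ and $g_v$ by their minima with $3s$. It therefore depends only on the witnesses inside $B(v,3s)$. Any three nodes of this ball are at pairwise distance at most $\rho$, and their clocks and sets $Y$ can be read from the second records. This gives part 2.

If $\psi_v(c)>0$, then $x\in Y(b,z)$ for some $b,z\in B(v,3s)$. Thus $x\in K(z)$, and $D(x)\supseteq B(b,\rho)\supseteq B(v,2)$. ∎

The next two lemmas are the core of the proof. Every node has candidates of full score, and the total mass of all its candidates is only polylogarithmic.

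**Lemma 4.** *For every $v$, the candidates with $\psi_v(c)=s$ have mass at least $1$.*

*Proof.* The triple $(v,v,v)$ is a witness, so $h_v(t(v))=0$. Let $J$ be the largest dyadic interval that contains $t(v)$ and on which $h_v\le2s$. It is not the root, because no span contains $0$. By the maximality of $J$,
$$\min_{\hat J}h_v=0\qquad\text{and}\qquad\max_{\hat J}h_v>2s.$$
Since $h_v(\min J)\le2s$, some witness within distance $2s$ has $\min J$ in its span. Let $y$ be its level. It has at least $2^y$ members, and for each member $x$ the candidate $(J,y,x)$ has score $s$ and mass $2^{-y}$. ∎

**Lemma 5.** *For every $v$, the candidates with $\psi_v(c)>0$ have mass at most $M=8L^3$.*

*Proof.* We first count the possible intervals $J$. Let $U=\{\theta:h_v(\theta)\le s\}$. This is the union of the spans of the witnesses inside $B(v,s)$.

Group the nodes $a\in B(v,s)$ by the value of $\operatorname{lev}(a,v)$. There are at most $L$ groups. If $a$ and $b$ have the smallest and the largest clock in a group, then $(a,b,v)$ is a witness inside $B(v,s)$, and its span contains the clocks of the whole group. Call these spans *special*. The span of any witness inside $B(v,s)$ contains the clock of a node of $B(v,s)$, so it meets a special span. It follows that $U$ is a union of at most $L$ intervals.

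If $(J,y,x)$ has positive score, then $\hat J$ meets $U$ and is not contained in $U$. So $\hat J$ contains two consecutive integers of which exactly one lies in $U$. There are at most $2L$ such pairs, and each lies in at most $L$ dyadic intervals. This leaves at most $2L^2$ possibilities for $\hat J$, and at most $4L^3$ for the pair $(J,y)$.

Now fix $(J,y)$ and put $\theta=\min J$. Let $\mathcal W$ be the set of witnesses inside $B(v,3s)$ that have level $y$ and contain $\theta$ in their span. If $(J,y,x)$ has positive score, then $x$ is a member of a witness in $\mathcal W$. We may assume that $\mathcal W$ is nonempty.

All nodes of $B(v,3s)$ are within distance $\rho$ of each other. By Lemma 2(3), there is a witness $(a_0,b_0,z_0)\in\mathcal W$ such that $K(z)\subseteq K(z_0)$ for every $(a,b,z)\in\mathcal W$. Each such witness also satisfies $t(a_0)\le\theta\le t(b)$. By Lemma 2(2),
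$$Y(b,z)\subseteq Y(b,z_0)\subseteq Y(a_0,z_0).$$
The last set has fewer than $2^{y+1}$ elements. Hence the candidates of positive score with this pair $(J,y)$ have mass less than $2$. Summing over the pairs gives the bound. ∎

### 3.3 Choosing a leader

The node $u$ chooses $\ell(u)$ by an exponential race with weights
$$p_u(c)=\mu(c)\left(e^{\lambda\max\{0,\,\psi_u(c)-3\}}-1\right).$$
By Lemma 3, the weights and all the variables $E_c$ that matter can be obtained from the second records of $B(u,3s)$. Since $3s+1\le\rho$, the visited node $v$ can compute $\ell(u)$ for every $u\in N[v]$. It also has the first record of the leader of $\ell(u)$.

For the analysis only, let $\ell'(u)$ be the result of a race with weights
$$q_u(c)=\mu(c)\cdot\mathbf 1[\psi_u(c)\ge2].$$
Write $D(c)=D(x)$ when $c$ has leader $x$. Both races choose only candidates of positive score, so
$$B(u,2)\subseteq D(\ell(u))\qquad\text{and}\qquad B(u,2)\subseteq D(\ell'(u)).\tag{1}$$

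Let $\operatorname{all}_v(c)$ be the probability that $\ell(u)=c$ for all $u\in N[v]$. Let $\operatorname{some}_v(c)$ be the probability that $\ell(u)=c$ for some $u\in N[v]$. Define $\operatorname{all}'_v$ and $\operatorname{some}'_v$ in the same way for $\ell'$.

**Lemma 6.** *For every node $v$,*
$$\sum_c\operatorname{all}_v(c)\ge1-\delta,\qquad\sum_c\operatorname{some}_v(c)\le1+\delta,\qquad\sum_c\operatorname{some}'_v(c)\le M.\tag{2}$$
*Moreover, for every candidate $c$,*
$$\operatorname{some}_v(c)\le(1+\delta)\operatorname{all}_v(c)+\frac\delta M\operatorname{all}'_v(c).\tag{3}$$

*Proof.* We apply Lemma 1 with $Q=N[v]$. Let $S=\{c:\psi_v(c)\ge3\}$.

Consider first the weights $q$. If $q^+(c)>0$, then $\psi_v(c)\ge1$ by Lemma 3(1). Lemma 5 therefore gives $\sum_cq^+(c)\le M$. For $c\in S$ we have $q^-(c)=\mu(c)$, so Lemma 4 gives $\sum_cq^-(c)\ge1$. Lemma 1 now yields the third inequality of (2), and also
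$$\operatorname{all}'_v(c)\ge\mu(c)/M\qquad\text{for }c\in S.\tag{4}$$

Next consider the weights $p$. The scores of $c$ at two nodes of $N[v]$ differ by at most two, and $e^{2\lambda}=1+\beta$. Hence $p^+(c)+\mu(c)\le(1+\beta)(p^-(c)+\mu(c))$. Also, $p^+$ vanishes outside $S$. Together these give
$$p^+(c)\le(1+\beta)p^-(c)+\beta\mu(c)\mathbf 1[c\in S].\tag{5}$$
By Lemma 4 and the choice of $s$,
$$Z^-\ge e^{\lambda(s-4)}-1\ge M^2.$$
Summing (5) and using Lemma 5, we obtain $Z^+\le(1+\beta)Z^-+\beta M\le(1+2\beta)Z^-$. The first two inequalities of (2) follow from Lemma 1.

Finally, Lemma 1 and (5) give
$$\operatorname{some}_v(c)\le\frac{p^+(c)}{Z^-}\le(1+\beta)(1+2\beta)\frac{p^-(c)}{Z^+}+\frac{\beta\mu(c)}{M^2}\mathbf 1[c\in S].$$
The first term is at most $(1+\delta)\operatorname{all}_v(c)$ by Lemma 1. The second is at most $(\delta/M)\operatorname{all}'_v(c)$ by (4). ∎

### 3.4 Approximations from leaders

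Let $C_c=\{u:\ell(u)=c\}$ be the *cluster* of $c$. Call a node $v$ *internal* to $c$ if $N[v]\subseteq D(c)$. By (1), a node $v$ is internal to every candidate that a node of $N[v]$ can choose, under either $\ell$ or $\ell'$. Sums over pairs $(v,c)$ below range over the pairs in which $v$ is internal to $c$.

**Nonnegative local sums.** Let $\sigma_c$ be an assignment to $D(c)$ that maximizes the sum of $f_v$ over the internal nodes $v$, with ties broken by a fixed rule. It can be computed from the first record of the leader, and it does not depend on the coins. The node $u$ outputs
$$X_u=\sigma_{\ell(u)}(u).$$

Let $X^*$ be an optimal assignment, of value $OPT$. Replace $\sigma_c$ by $X^*$ on $C_c$. This affects only the terms $f_v$ for which $N[v]$ meets $C_c$, and all these nodes $v$ are internal. Since $\sigma_c$ is optimal and the terms are nonnegative,
$$\sum_{v:\,N[v]\cap C_c\ne\emptyset}f_v(\sigma_c)\ \ge\sum_{v:\,N[v]\subseteq C_c}f_v(X^*).$$
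Summing over $c$, taking expectations and using (2), we get
$$\sum_{v,c}\operatorname{some}_v(c)f_v(\sigma_c)\ge(1-\delta)\,OPT.\tag{6}$$

If $N[v]\subseteq C_c$, then $f_v(X)=f_v(\sigma_c)$. The same holds for $\ell'$ and the assignment $X'_u=\sigma_{\ell'(u)}(u)$. Therefore
$$\sum_{v,c}\operatorname{all}_v(c)f_v(\sigma_c)\le\mathbb E[f(X)],\qquad\sum_{v,c}\operatorname{all}'_v(c)f_v(\sigma_c)\le\mathbb E[f(X')]\le OPT.$$
Substituting (3) into (6) now gives $(1+\delta)\,\mathbb E[f(X)]+\delta\, OPT\ge(1-\delta)\,OPT$. Hence $\mathbb E[f(X)]\ge(1-3\delta)\,OPT$.

The node $v$ can also compute $X_u$ for all $u\in N[v]$, so in the independent set problem it knows whether $f_v(X)>0$. Taking $\delta=\epsilon/3$ proves our main theorem.

**Theorem 7.** *For every $\epsilon\in(0,1)$, there is a randomized orderless-local algorithm of radius $O(\epsilon^{-1}\log\log n)$ that achieves an expected $(1-\epsilon)$-approximation for every nonnegative local sum, on every graph and for every fixed order. In particular, this holds for weighted Max $k$-Cut, Max-DiCut, Max 2-SAT, max-agree correlation clustering and maximum independent set.*

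**Dominating set.** Let the nodes have weights $w(v)\ge0$. Let $S_c\subseteq D(c)$ be a minimum weight set that dominates all nodes internal to $c$, again with a fixed rule for ties. The node $v$ joins the output if $v\in S_{\ell(u)}$ for some $u\in N[v]$.

Every node $u$ is internal to $\ell(u)$, so the output is always a dominating set. Its expected weight is at most $\sum_{v,c}\operatorname{some}_v(c)\,w_c(v)$, where $w_c(v)=w(v)\mathbf 1[v\in S_c]$.

Let $S^*$ be an optimal dominating set. Remove from $S_c$ the nodes $v$ with $N[v]\subseteq C_c$. Only nodes of $C_c$ can become undominated. We repair this by adding the nodes $v\in S^*$ for which $N[v]$ meets $C_c$, all of which lie in $D(c)$. By the minimality of $S_c$,
$$\sum_{v:\,N[v]\subseteq C_c}w_c(v)\ \le\sum_{v\in S^*:\,N[v]\cap C_c\ne\emptyset}w(v).$$
The same inequality holds for the clusters of $\ell'$. Summing over $c$, taking expectations and using (2), we get
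$$\sum_{v,c}\operatorname{all}_v(c)w_c(v)\le(1+\delta)\,OPT,\qquad\sum_{v,c}\operatorname{all}'_v(c)w_c(v)\le M\cdot OPT.$$
By (3), the expected weight is at most $\big((1+\delta)^2+\delta\big)OPT\le(1+4\delta)\,OPT$. Taking $\delta=\epsilon/4$ gives the following.

**Theorem 8.** *For every $\epsilon\in(0,1)$, there is a randomized orderless-local algorithm of radius $O(\epsilon^{-1}\log\log n)$ that always outputs a dominating set, of expected weight at most $(1+\epsilon)\,OPT$ for every fixed order.*

## 4 Lower bounds for cut functions

We use the graphs of Lubotzky, Phillips and Sarnak [14]. Let $p\equiv1\pmod4$ be prime, and let $\Delta=p+1$. For every prime $q\equiv1\pmod{4p}$, there is a $\Delta$-regular graph $H$ on $m=q(q^2-1)/2$ nodes with two properties:

- Its girth is at least $\frac23\log_\Delta m$.
- Apart from one eigenvalue $\Delta$, all its adjacency eigenvalues have absolute value at most $2\sqrt p$.

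By the prime number theorem for arithmetic progressions, for fixed $p$ and every large $m_0$ there is such a graph with $m_0/2\le m\le m_0$.

Let $G$ be the bipartite double cover of $H$. It has $2m$ nodes, its girth is at least that of $H$, and it has an automorphism that exchanges its two sides. Its eigenvalues are those of $H$ together with their negatives.

Let $\chi_v=\pm1$ indicate the side of $v$. The *bias* of a cut $X\in\{\pm1\}^{V(G)}$ is
$$\operatorname{bias}(X)=\frac1{2m}\sum_v\chi_vX_v.$$
In a $\Delta$-regular graph with adjacency matrix $\mathbf A$, the fraction of cut edges is $\frac12-X^{\top}\mathbf AX/(2\Delta|V|)$. In $G$, the vector $\chi$ has eigenvalue $-\Delta$, and all other eigenvalues are at least $-2\sqrt p$. The fractions of cut edges therefore satisfy
$$\operatorname{cut}_H(X)\le\frac12+\frac1{\sqrt\Delta},\qquad\operatorname{cut}_G(X)\le\frac12+\frac1{\sqrt\Delta}+\frac{\operatorname{bias}(X)^2}2.\tag{7}$$
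The maximum cut of $G$ contains all edges.

For an algorithm of radius $r$, put $\Gamma=\Delta^{r+2}$. This bounds the size of every ball of radius $r+1$.

### 4.1 Randomized algorithms

**Lemma 9.** *Suppose that the girth of $H$ exceeds $12r\Gamma+4$. For every randomized algorithm of radius $r$, there are identifiers in $\{1,\dots,2m\}$ and an order for which $\mathbb E[\operatorname{cut}_G(X)]\le\frac12+\frac2{\sqrt\Delta}$.*

*Proof.* Run the algorithm on $G$ and on the disjoint union of two copies of $H$. In both graphs, assign the identifiers by a random bijection, and order the nodes by independent uniform times in $[0,1]$.

A *chain* from $v$ is a sequence $v=v_0,v_1,\dots,v_k$ with strictly decreasing times and $d(v_{i-1},v_i)\le r$. Take $k=6\Gamma$. A chain of $k$ steps from $v$ exists with probability at most
$$\Gamma^k/k!\le(e/6)^k\le2^{-k}.$$
Whether it exists is determined by the times in $B(v,kr)$. If it does not exist, the state of $v$ is determined by the ball $B(v,kr+1)$ with its identifiers, times and coins.

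For an edge $uv$, the girth assumption implies that $B(u,kr+1)\cup B(v,kr+1)$ induces a tree. This tree, and the distribution of its labels, are the same for every edge of both graphs. Hence so is the probability that the edge is cut and neither endpoint starts a chain of $k$ steps. By (7) for $H$, this probability is at most $\frac12+\Delta^{-1/2}$.

Each edge of $G$ is therefore cut with probability at most $\frac12+\Delta^{-1/2}+2^{1-k}\le\frac12+2\Delta^{-1/2}$. Some fixed choice of identifiers and order does no better than this average. ∎

### 4.2 Deterministic algorithms

**Lemma 10.** *Suppose that $\Gamma\le m/\Delta$. For every deterministic algorithm of radius $r$, there are identifiers in $\{1,\dots,2m\}$ and an order for which $\operatorname{cut}_G(X)\le\frac12+\frac2{\sqrt\Delta}$.*

*Proof.* By (7), it suffices to find an execution with $|\operatorname{bias}(X)|\le\Gamma/m$. Suppose there is none. Then every execution has a *sign*, the sign of its bias. Changing $2\Gamma$ outputs changes the bias by at most $2\Gamma/m$, so two executions that differ in at most $2\Gamma$ outputs have the same sign.

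Fix the identifiers. We show, by downward induction on the length of a prefix $\pi_0$, that all orders starting with $\pi_0$ have the same sign. This is trivial when $\pi_0$ contains all nodes.

For the induction step, let $a\ne b$ be two possible next nodes. By induction, all orders starting with $\pi_0a$ have one sign, and so do all orders starting with $\pi_0b$. Let $\tau$ list the nodes outside $\pi_0$ and $\{a,b\}$ by nonincreasing distance from $\{a,b\}$, and compare the orders
$$\pi_0\,a\,b\,\tau\qquad\text{and}\qquad\pi_0\,b\,a\,\tau.$$
Call a node *far* if its distance from $\{a,b\}$ exceeds $r+1$. The nodes of $\pi_0$ have equal states in the two executions. A far node of $\tau$ reads only states of nodes in $\pi_0$ and of earlier far nodes. By induction along $\tau$, the far nodes also have equal states. Thus at most $2\Gamma$ outputs differ, and the two signs agree. This completes the induction, so the sign does not depend on the order.

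Now exchange the identifiers of two nodes $a$ and $b$, and visit all nodes by nonincreasing distance from $\{a,b\}$. Far nodes see neither identifier and read only states of far nodes. Again at most $2\Gamma$ outputs change. Since transpositions generate all permutations, the sign does not depend on the identifiers either.

Finally, apply the automorphism that exchanges the sides of $G$ to both the identifiers and the order. The outputs move with the identifiers, so the bias is negated. This is a contradiction. ∎

Given $\gamma>0$, fix $p$ with $2/\sqrt\Delta<\gamma$ and take $n/4\le m\le n/2$. To achieve ratio $\frac12+\gamma$ for Max-Cut, an algorithm must violate the hypothesis of Lemma 9, which forces $r=\Omega(\log\log n)$. A deterministic algorithm must also violate the hypothesis of Lemma 10, which forces $r=\Omega(\log n)$.

The bounds transfer to the other two problems. Replacing every edge by two opposite arcs gives a Max-DiCut instance with the same objective. Replacing every edge $uv$ by the clauses $(u\vee v)$ and $(\bar u\vee\bar v)$ gives a Max 2-SAT instance in which the satisfied fraction is $(1+\operatorname{cut}_G)/2$. We have proved the following.

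**Theorem 11.** *Fix $\gamma>0$. Every orderless-local algorithm with expected ratio $\frac12+\gamma$ for Max-Cut or Max-DiCut, or $\frac34+\gamma$ for Max 2-SAT, has radius $\Omega(\log\log n)$. If it is deterministic, it has radius $\Omega(\log n)$. This holds already for unweighted instances of constant degree.*

###  4.3 The dependence on $\epsilon$

Let $n$ be large and $n^{-1/2}\le\epsilon\le1/4$. Take $p=101$, so that $\frac12+2/\sqrt\Delta<0.7$. Let $k$ be the largest odd integer with $k\le1/(4\epsilon)$, so that $k\ge1/(12\epsilon)$. Choose $m$ between $n/(2\Delta k)$ and $n/(\Delta k)$. Then $m=\Omega(\sqrt n)$.

Replace each edge of $G$ by a path of $k$ edges. The resulting graph $G'$ is bipartite and has at most $\Delta mk\le n$ nodes. Since $k$ is odd, a path whose endpoints lie on the same side of a cut contains an uncut edge. A cut of $G'$ with expected fraction at least $1-\epsilon$ therefore induces a cut of $G$ with expected fraction at least $1-\epsilon k\ge3/4$.

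An algorithm of radius $r$ on $G'$ can be simulated on $G$. Name each inner node of a path by the identifiers of the two endpoints and its position; these names fit into $\{2m+1,\dots,n^2\}$. When a node $v$ of $G$ is visited, it simulates visits to $v$ and to the unvisited inner nodes of its paths, in order of identifiers, and stores their states. This simulation has radius at most $r/k+3$, and it is deterministic if the original algorithm is. Lemma 9 gives $r/k+3=\Omega(\log\log n)$. In the deterministic case, Lemma 10 gives $r/k+3=\Omega(\log n)$.

The first bound is matched by Theorem 7. The second is matched by ball carving [11], which we recall for unweighted Max-Cut.

When an unassigned node is visited, it grows a ball in the graph induced by the unassigned nodes. It stops once the number of edges leaving the ball in that graph is at most $\epsilon/2$ times the number of edges inside. Until then, each step after the first multiplies the number of inside edges by more than $1+\epsilon/2$, so the ball has radius $O(\epsilon^{-1}\log n)$. The node stores a maximum cut of the ball, and this assigns all nodes of the ball. Later nodes find the assignments they need within radius $O(\epsilon^{-1}\log n)$. At most $\epsilon|E|/2\le\epsilon\,OPT$ edges run between different balls, so the result is a $(1-\epsilon)$-approximation.

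**Theorem 12.** *For large $n$ and $n^{-1/2}\le\epsilon\le1/4$, the least radius of an orderless-local $(1-\epsilon)$-approximation for unweighted Max-Cut is $\Theta(\epsilon^{-1}\log\log n)$ for randomized algorithms and $\Theta(\epsilon^{-1}\log n)$ for deterministic algorithms.*
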